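# A Short Proof of Corrected Convergence Theorems for Linesearch Algorithms for Split Generalized Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract :** Rattanaseeha, Wangkeeree and Wangkeeree stated a weak and a strong convergence theorem for linesearch algorithms for a split generalized equilibrium problem with two families of strict pseudo-contractions. Both theorems are false as printed. We derive their conclusions, for the same algorithms, from one short proposition under four added conditions: the bifunction in the second space is monotone, the weights stay away from zero, the selected subgradients are bounded, and the step size satisfies an explicit bound. Weak convergence also requires the constant of the first family to be less than $1/2$. Examples show that none of these conditions can be deleted and that the step size bound is sharp.

**Keywords :** split generalized equilibrium problem; strict pseudo-contraction; linesearch rule; weak and strong convergence; counterexample.

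**2010 Mathematics Subject Classification :** 47H09; 47H10; 47J25.

## 1 Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split feasibility problem of Censor and Elfving [1] asks for a point of $C$ that $A$ maps into $Q$. Moudafi [2] and Kazmi and Rizvi [3] replaced these two constraints by equilibrium problems. For $f:C\times C\to\mathbb R$, write
$$\mathrm{EP}(C,f)=\{x\in C: f(x,y)\ge0\ \text{ for all }y\in C\}.$$

Armijo linesearch methods for pseudomonotone equilibrium problems were developed in [4] and combined with strict pseudo-contractions in [5, 6]. A mapping $R$ is a *$\kappa$-strict pseudo-contraction*, $0\le\kappa<1$, if
$$\|Rx-Ry\|^2\le\|x-y\|^2+\kappa\|(I-R)x-(I-R)y\|^2 \tag{1.1}$$
on its domain. Dinh, Son, Jiao and Kim [7] treated a split problem with nonexpansive mappings. Rattanaseeha, Wangkeeree and Wangkeeree [8] adapted their algorithms to find a point of
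$$\Omega=\Big\{x\in \mathrm{EP}(C,f)\cap\bigcap_{i=1}^p\operatorname{Fix}S_i:\ Ax\in\mathrm{EP}(Q,g+h)\cap\bigcap_{j=1}^{p'}\operatorname{Fix}T_j\Big\}.$$
Here $g,h:Q\times Q\to\mathbb R$, the $S_i:C\to C$ are $L$-strict pseudo-contractions, and the $T_j:Q\to Q$ are $L'$-strict pseudo-contractions.

The main results of [8], Theorems 3.2 and 3.4 there, assert weak and strong convergence. **They are false in their printed generality.** For example, on $\mathbb R$ with $T_1=-5I$, the first algorithm can produce $x^k=(-2)^k$. A positive term is lost between (3.7) and (3.8) of [8].

We prove all the conclusions of both theorems under the added conditions (H1)–(H4) of Section 2, together with $L<1/2$ for weak convergence. The main condition links $L'$ to the step size $\mu$:
$$s:=\mu\|A\|^2<1,\qquad L'\le\frac{1-s}{2-s}.$$
Section 3.3 shows that no added condition can be deleted, and that this bound on $L'$ is optimal for every $s\in(0,1)$. Arbitrary constants $L,L'<1$ are covered if the mappings are first averaged with the identity (Corollary 3.5).

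The linesearch analyses in [8, 9, 10] use a semicontinuity theorem for subdifferentials to bound the auxiliary minimizers. They also use the optimality condition of the auxiliary program, and they separate two cases according to the Armijo steps. Our Lemma 3.1 replaces these arguments by comparisons of values of $f$. We also need no estimates between resolvents with different parameters and no limit of the weighted mappings. Cluster points are identified once, for both algorithms. Beyond elementary Hilbert space facts, we quote only the existence of the resolvent, which is needed to define the iteration.

Several ingredients are known.

- Passing to the limit in the last rejected Armijo trial is standard [4, 9]. The end of the proof of Lemma 3.1 is a form of the auxiliary problem principle, used similarly in [10].
- Lemma 2.1 collects known facts; see [13] and [12, Theorem 3.3].
- The square completed in (3.8) is a case of the composition calculation of Bartz, Dao and Phan [11] and Cegielski [12, Theorem 3.6]. Cegielski also proves that the composition constant is optimal.
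- We use Minty's argument as in [14], Opial's argument [15], and the shrinking projection argument of [16]. Deriving weak and strong convergence from one cluster point property follows an idea of Bauschke and Combettes [17].

## 2 Preliminaries

Weak and strong convergence are written $\rightharpoonup$ and $\to$. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and
$$\|y-P_Dx\|^2\le\|y-x\|^2-\|P_Dx-x\|^2\qquad(y\in D). \tag{2.1}$$
Expanding the left side of (1.1) shows that (1.1) is equivalent to
$$2\langle r,x-y\rangle\ge(1-\kappa)\|r\|^2,\qquad r=(I-R)x-(I-R)y. \tag{2.2}$$

**Lemma 2.1.** *Let $R_1,\dots,R_n$ be $\kappa$-strict pseudo-contractions on a closed convex set $D$ with a common fixed point $q$. Let $\bar R_k=\sum_i\omega_{k,i}R_i$ be convex combinations with $\liminf_k\omega_{k,i}>0$ for each $i$. Then, for $x\in D$,*
$$2\langle x-\bar R_kx,x-q\rangle\ge(1-\kappa)\sum_i\omega_{k,i}\|x-R_ix\|^2\ge(1-\kappa)\|x-\bar R_kx\|^2. \tag{2.3}$$
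*If $x^k\in D$ and $\limsup_k\langle x^k-\bar R_kx^k,x^k-q\rangle\le0$, then $x^k-\bar R_kx^k\to0$, and every weak cluster point of $\{x^k\}$ is fixed by every $R_i$.*

*Proof.* Average (2.2) with $y=q$ and use the convexity of $\|\cdot\|^2$ to get (2.3). Under the last hypothesis, (2.3) gives $x^k-R_ix^k\to0$ for each $i$. If $x^k\rightharpoonup\bar x$ along a subsequence, apply (2.2) to $R_i$ and the pair $x^k,\bar x$. Then $r\to R_i\bar x-\bar x$ strongly, so the left side tends to $0$. Hence $R_i\bar x=\bar x$. ∎

The following assumptions are those of [8].

**Assumption I :** $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$. Each $f(x,\cdot)$ is convex and subdifferentiable on $C$. If $x^k\rightharpoonup x$ and $y^k\rightharpoonup y$ in $C$, then $f(x^k,y^k)\to f(x,y)$.

**Assumption II :** $g(x,x)=0$, and $g$ is monotone, that is, $g(x,y)+g(y,x)\le0$. Each $g(x,\cdot)$ is convex and lower semicontinuous, and $\limsup_{\tau\downarrow0}g(x+\tau(z-x),y)\le g(x,y)$.

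**Assumption III :** $h(x,x)\ge0$, each $h(\cdot,y)$ is upper semicontinuous, and each $h(x,\cdot)$ is convex and lower semicontinuous.

As in [8], $t\in\partial f(z,x)$ means that $f(z,y)\ge f(z,x)+\langle t,y-x\rangle$ for all $y\in C$. By weak sequential compactness, $f$ is bounded on bounded subsets of $C\times C$. By convexity,
$$f(x,x+\tau(y-x))\le\tau f(x,y)\qquad(0\le\tau\le1). \tag{2.4}$$

We add four conditions. The last three refer to the algorithms of Section 3.

- **(H1)** $G:=g+h$ is monotone.
- **(H2)** $\liminf_k\eta_{k,i}>0$ and $\liminf_k\eta'_{k,j}>0$ for all $i,j$.
- **(H3)** $\{t^k\}$ is bounded if $\{x^k\}$ and $\{z^k\}$ are bounded.
- **(H4)** $s:=\mu\|A\|^2<1$ and $L'\le c:=(1-s)/(2-s)$.

The introduction of [8] takes $h$ to be monotone, which gives (H1), but its theorems omit this hypothesis. Remark 3.6 verifies (H3) in the usual settings.

Under Assumptions II, III and (H1), $G$ has every property listed in Assumption II. For such a bifunction, any $\alpha>0$ and any $b\in\mathcal H_2$, there is a unique $w=T^{G}_\alpha b\in Q$ such that
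$$\alpha G(w,y)+\langle y-w,w-b\rangle\ge0\qquad\text{for all }y\in Q; \tag{2.5}$$
see [14] and [18, Lemma 2.12].

## 3 Main Results

### 3.1 A Weak Convergence Algorithm

**Algorithm I.** Choose $x^0\in C$, $\mu>0$, $\eta,\theta\in(0,1)$, and
$$\rho_k\in[\rho',\rho'']\subset(0,\infty),\quad \gamma_k\in[\gamma',\gamma'']\subset(0,2),\quad\alpha_k\ge\alpha>0,\quad L<\beta_k<1,\quad\beta_k\to\tfrac12 .$$
Let $\bar S_k=\sum_i\eta_{k,i}S_i$ and $\bar T_k=\sum_j\eta'_{k,j}T_j$ be convex combinations.

**Step I :** Compute
$$y^k=\operatorname*{argmin}_{y\in C}\Big\{f(x^k,y)+\frac{\|y-x^k\|^2}{2\rho_k}\Big\},\qquad r_k=\frac{\|y^k-x^k\|^2}{2\rho_k}.$$
If $y^k=x^k$, put $z^k=x^k$, $\lambda_k=1$, $t^k=0$, $\sigma_k=0$, and skip Step II.

**Step II :** Let $\lambda_k$ be the largest $\lambda\in\{\eta,\eta^2,\dots\}$ for which $z=x^k+\lambda(y^k-x^k)$ satisfies
$$f(z,x^k)-f(z,y^k)\ge\theta r_k, \tag{3.1}$$
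and call this point $z^k$. Choose $t^k\in\partial f(z^k,x^k)$ and put $\sigma_k=f(z^k,x^k)/\|t^k\|^2$.

**Step III :** Compute
$$\begin{aligned}u^k&=P_C(x^k-\gamma_k\sigma_kt^k),& v^k&=\beta_ku^k+(1-\beta_k)\bar S_ku^k,\\ w^k&=T^G_{\alpha_k}Av^k,& d^k&=P_C\big(v^k+\mu A^*(\bar T_kw^k-Av^k)\big).\end{aligned}$$

**Update :** $x^{k+1}=d^k$.

This is the iteration of [8], with the misprint $y^m$ in its linesearch read as $y^k$.

**Lemma 3.1.** *Let Assumption I hold, and let $\{x^k\}$ be any sequence in $C$.*

*(a) Steps I and II are well defined, and $f(z^k,x^k)\ge\theta\lambda_kr_k$.*

*(b) If $\{x^k\}$ is bounded, so are $\{y^k\}$ and $\{z^k\}$.*

*(c) If moreover $f(z^k,x^k)\to0$, every weak cluster point of $\{x^k\}$ lies in $\mathrm{EP}(C,f)$.*

*Proof.* (a) The objective in Step I is continuous, strictly convex and coercive, so it has a unique minimizer. Comparison with $y=x^k$ gives
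$$f(x^k,y^k)\le-r_k. \tag{3.2}$$
The case $r_k=0$ is trivial, so let $r_k>0$. As $\lambda\to0$, the left side of (3.1) tends to $-f(x^k,y^k)>\theta r_k$, so the search stops. By convexity and (3.1),
$$0=f(z^k,z^k)\le(1-\lambda_k)f(z^k,x^k)+\lambda_kf(z^k,y^k)\le f(z^k,x^k)-\theta\lambda_kr_k .$$
In particular $x^k$ does not minimize $f(z^k,\cdot)$, so $t^k\ne0$.

(b) Whenever $\ell_k:=\|y^k-x^k\|\ge1$, (2.4) and (3.2) give
$$f\big(x^k,x^k+(y^k-x^k)/\ell_k\big)\le-\ell_k/(2\rho'').$$
The left side is bounded. Hence $\{\ell_k\}$ is bounded, which proves (b).

(c) Let $\bar x$ be a weak cluster point. Pass to a subsequence with $x^k\rightharpoonup\bar x$ and $y^k\rightharpoonup\bar y$.

Suppose that $f(\bar x,\bar y)<0$. Then $\bar x\neq\bar y$, so $\liminf r_k>0$, and (a) forces $\lambda_k\to0$. For large $k$, the point $\tilde z^k=x^k+(\lambda_k/\eta)(y^k-x^k)$ was therefore tried and rejected:
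$$f(\tilde z^k,x^k)-f(\tilde z^k,y^k)<\theta r_k\le-\theta f(x^k,y^k).$$
Since $\tilde z^k\rightharpoonup\bar x$, the limit reads $(1-\theta)f(\bar x,\bar y)\ge0$, a contradiction. Thus $f(\bar x,\bar y)\ge0$.

For $y\in C$ and $\tau\in(0,1)$, compare $y^k$ with $x^k+\tau(y-x^k)$ in Step I. By (2.4),
$$f(x^k,y^k)\le\tau f(x^k,y)+\tau^2M,\qquad M=\sup_k\|y-x^k\|^2/(2\rho').$$
Hence $0\le f(\bar x,y)+\tau M$. Let $\tau\to0$. ∎

**Proposition 3.2.** *Let Assumptions I–III and (H1)–(H4) hold, and let $x^*\in\Omega$. Apply Steps I–III to any sequence $\{x^k\}\subset C$.*

*(a) For every $k$,*
$$\|d^k-x^*\|\le\|v^k-x^*\|\le\|u^k-x^*\|\le\|x^k-x^*\|. \tag{3.3}$$

*(b) Suppose that $\{x^k\}$ is bounded, that $\|x^k-x^*\|-\|d^k-x^*\|\to0$, and that either $L<\frac12$ or $v^k-x^k\to0$. Then $u^k-x^k$, $v^k-x^k$ and $w^k-Ax^k$ tend to $0$, and every weak cluster point of $\{x^k\}$ lies in $\Omega$.*

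*Proof.* Put
$$q=Ax^*,\qquad\xi^k=u^k-\bar S_ku^k,\qquad a^k=Av^k-w^k,\qquad e^k=w^k-\bar T_kw^k .$$

(a) Pseudomonotonicity gives $f(z^k,x^*)\le0$, so $\langle t^k,x^k-x^*\rangle\ge f(z^k,x^k)=\sigma_k\|t^k\|^2$. Since $\sigma_k\ge0$ and $P_C$ is nonexpansive,
$$\|u^k-x^*\|^2\le\|x^k-x^*\|^2-\gamma_k(2-\gamma_k)\sigma_k^2\|t^k\|^2. \tag{3.4}$$
Since $v^k=u^k-(1-\beta_k)\xi^k$, inequality (2.3) gives
$$\|v^k-x^*\|^2\le\|u^k-x^*\|^2-(1-\beta_k)(\beta_k-L)\|\xi^k\|^2. \tag{3.5}$$
By (2.5) and (H1),
$$\alpha_kG(y,w^k)\le\langle a^k,w^k-y\rangle\qquad(y\in Q). \tag{3.6}$$
Take $y=q$ here, and use (2.3) with $L'\le c$, to obtain
$$\langle a^k,w^k-q\rangle\ge0,\qquad2\langle e^k,w^k-q\rangle\ge(1-c)\|e^k\|^2. \tag{3.7}$$
Drop the index $k$ for a moment. We have $d=P_C(v-\mu A^*(a+e))$ and $Av-q=a+(w-q)$. Therefore
$$\begin{aligned}\|d-x^*\|^2-\|v-x^*\|^2&\le-2\mu\langle a+e,\,a+(w-q)\rangle+\mu s\|a+e\|^2\\&\le-\mu\big[(1-s)\|a+e\|^2+\|a\|^2-c\|e\|^2\big]\\&=-\mu(2-s)\|a+ce\|^2.\end{aligned} \tag{3.8}$$
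The second line uses (3.7), and the third uses $(2-s)c=1-s$. Now (3.4), (3.5) and (3.8) prove (3.3).

(b) By (3.3), the sequences $u^k,v^k,d^k$ are bounded. So is $w^k$, since (3.7) gives $\|w^k-q\|\le\|Av^k-q\|$. Adding (3.4), (3.5) and (3.8) shows that
$$\sigma_k\|t^k\|\to0,\qquad(\beta_k-L)\|\xi^k\|^2\to0,\qquad a^k+ce^k\to0 .$$
Let $\bar x$ be a weak cluster point of $\{x^k\}$.

The first limit gives $u^k-x^k\to0$. By Lemma 3.1(b) and (H3), it also gives $f(z^k,x^k)=\sigma_k\|t^k\|^2\to0$. Thus $\bar x\in\mathrm{EP}(C,f)$ by Lemma 3.1(c).

If $L<\frac12$, the second limit gives $\xi^k\to0$. If $v^k-x^k\to0$, the same follows from $(1-\beta_k)\xi^k=u^k-v^k$. In both cases $v^k-x^k\to0$, and Lemma 2.1 applied to $\{u^k\}$ shows that every $S_i$ fixes $\bar x$.

The third limit and (3.7) give
$$c\langle e^k,w^k-q\rangle\le\langle a^k+ce^k,w^k-q\rangle\to0 .$$
As $c>0$, Lemma 2.1 applies to $\{w^k\}$. It gives $e^k\to0$, hence $a^k\to0$ and $w^k-Ax^k\to0$. So $\bar w=A\bar x$ is a weak cluster point of $\{w^k\}$. It lies in $Q$, and every $T_j$ fixes it.

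Finally, (3.6) and the weak lower semicontinuity of $G(y,\cdot)$ give $G(y,\bar w)\le0$ for all $y\in Q$. For $y_\tau=\bar w+\tau(y-\bar w)$ with $0<\tau<1$, it follows that
$$0=G(y_\tau,y_\tau)\le\tau G(y_\tau,y)+(1-\tau)G(y_\tau,\bar w)\le\tau G(y_\tau,y).$$
Divide by $\tau$ and let $\tau\to0$ to get $G(\bar w,y)\ge0$. Hence $\bar x\in\Omega$. ∎

**Theorem 3.3.** *Let Assumptions I–III and (H1)–(H4) hold, with $L<\frac12$ and $\Omega\ne\emptyset$. Then the sequences $\{x^k\}$, $\{u^k\}$, $\{v^k\}$ of Algorithm I converge weakly to a point $\bar x\in\Omega$, and $w^k\rightharpoonup A\bar x$.*

*Proof.* By (3.3), $\|x^k-x^*\|$ is nonincreasing, hence convergent, for each $x^*\in\Omega$. Since $d^k=x^{k+1}$, Proposition 3.2(b) applies. Any two weak cluster points $\bar x,\hat x$ thus lie in $\Omega$, so
$$2\langle x^k,\bar x-\hat x\rangle=\|x^k-\hat x\|^2-\|x^k-\bar x\|^2+\|\bar x\|^2-\|\hat x\|^2$$
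converges. Computing its limit along the two subsequences gives $\|\bar x-\hat x\|^2=0$. Therefore $x^k\rightharpoonup\bar x$, and Proposition 3.2(b) gives the other limits. ∎

### 3.2 A Strong Convergence Algorithm

**Algorithm II.** Put $C_0=C$. Keep the parameters and Steps I–III of Algorithm I, and replace the update by
$$C_{k+1}=\{x\in C_k:\|x-d^k\|\le\|x-v^k\|\le\|x-x^k\|\},\qquad x^{k+1}=P_{C_{k+1}}x^0 .$$

**Theorem 3.4.** *Let Assumptions I–III and (H1)–(H4) hold, with $\Omega\neq\emptyset$. Then Algorithm II is well defined, the sequences $\{x^k\}$, $\{u^k\}$, $\{v^k\}$ converge strongly to a point $\bar x\in\Omega$, and $w^k\to A\bar x$.*

*Proof.* Each $C_k$ is an intersection of $C$ with closed half-spaces, and $\Omega\subset C_k$ by (3.3) and induction. So $x^k$ is defined, and $\|x^k-x^0\|\le\|x^*-x^0\|$ for $x^*\in\Omega$. For $m\ge n$, (2.1) gives
$$\|x^m-x^n\|^2\le\|x^m-x^0\|^2-\|x^n-x^0\|^2.$$
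Hence the bounded sequence $\|x^k-x^0\|$ is nondecreasing, and $\{x^k\}$ is Cauchy. Its limit $\bar x$ lies in every $C_k$, so
$$\|\bar x-d^k\|\le\|\bar x-v^k\|\le\|\bar x-x^k\|\to0 .$$
Proposition 3.2(b) now gives all the assertions. ∎

**Corollary 3.5.** *Let Assumptions I–III and (H1)–(H3) hold, with $\Omega\ne\emptyset$, $\mu\|A\|^2<1$, and arbitrary $L,L'\in[0,1)$. Run the algorithms with $LI+(1-L)S_i$ and $L'I+(1-L')T_j$ in place of $S_i$ and $T_j$, and with $\beta_k\in(0,1)$, $\beta_k\to\frac12$. Then the conclusions of Theorems 3.3 and 3.4 hold.*

*Proof.* The new mappings have the same fixed points, and they satisfy (2.2) with $\kappa=0$. ∎

**Remark 3.6.** Condition (H3) is usually automatic. Suppose that $f$ extends to a jointly weakly continuous bifunction on $\Delta\times\Delta$, where $\Delta\supset C$ is open and convex, and that $t^k$ is a subgradient relative to $\Delta$. Let $\{x^k\}$ and $\{z^k\}$ be bounded, let $K$ be the closed convex hull of $\{x^k\}$, and let $B$ be the closed unit ball. If $K+\delta B\subset\Delta$ for some $\delta>0$, then for $t^k\neq0$,
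$$\delta\|t^k\|\le f\big(z^k,x^k+\delta t^k/\|t^k\|\big)-f(z^k,x^k).$$
The right side is bounded by weak compactness, so (H3) holds.

Such a $\delta$ exists if $\Delta$ contains a uniform neighbourhood of $C$, for instance if $\Delta=\mathcal H_1$. It also exists if $K$ is norm compact. This covers $\dim\mathcal H_1<\infty$. It also covers Algorithm II in every dimension, because there the convergence of $\{x^k\}$ was proved before (H3) was used.

In infinite dimensions, openness of $\Delta$ alone does not bound the subgradients, contrary to the use made of Lemma 2.7 in [8]. In $\ell^2$, take $C=B$, $\Delta=\{y:y_n<1+4^{-n}\text{ for all }n\}$, and
$$f(x,y)=\varphi(y)-\varphi(x),\qquad\varphi(y)=\sum_n2^n\max\{y_n-1,0\}.$$
The set $\Delta$ is open and convex. The series converges uniformly on it, so $\varphi$ is convex and weakly continuous there. Yet $2^nb_n$ is a subgradient of $\varphi$ at the $n$th unit vector $b_n$. For Algorithm I with a general open $\Delta$ in infinite dimensions, we keep (H3) as a hypothesis and do not decide whether it is needed.

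### 3.3 Necessity of the Added Conditions

Each example below satisfies the printed hypotheses of [8], violates just one added condition, and has $\Omega=\{0\}$. Unless stated otherwise, the data are
$$\mathcal H_1=\mathcal H_2=C=Q=\mathbb R,\quad p=p'=1,\quad A=S_1=T_1=I,\quad f=g=h=0,$$
$$L=\tfrac14,\quad L'=0,\quad\mu=\beta_k=\eta=\theta=\tfrac12,\quad\alpha_k=\rho_k=\gamma_k=1,\quad x^0=1 .$$

Call an example *expanding* if $v^k=x^k$ and $\|d^k\|=\nu\|x^k\|$ for a constant $\nu>1$. Then both algorithms fail. The iterates of Algorithm I are unbounded. Those of Algorithm II, as long as they exist, lie for $k\ge1$ in the closed set $C_1$, which does not contain $0$.

**Example 3.7 (H4).** For $T_1=-5I$ and $L'=2/3$, we get $d^k=-2x^k$. The printed range $\mu<1/\|A\|$ also admits $A=2I$ and $\mu=1/3$, and then $T_1=-I$ gives $d^k=-\frac53x^k$. Both examples are expanding.

For sharpness, fix any $s\in(0,1)$ and any $L'\in(c,1)$, and put $\mu=s$. Replace $\mathbb R$ by $\mathbb C$, viewed as a real Hilbert space. Choose $\zeta\ne0$ on the circle $2\operatorname{Re}\zeta=(1-L')|\zeta|^2$, and set
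$$T_1x=(1-\zeta)x,\qquad\tau=-c\operatorname{Im}\zeta,\qquad g(x,y)=\langle \mathrm i\tau x,y-x\rangle .$$
By (2.2), $T_1$ is an $L'$-strict pseudo-contraction, and $g$ satisfies Assumption II. Here $v=(1+\mathrm i\tau)w$, $a=\mathrm i\tau w$ and $e=\zeta w$. Thus $\langle a,w\rangle=0$ and $2\langle e,w\rangle=(1-L')|e|^2$. The calculation in (3.8) becomes the identity
$$|d|^2-|v|^2=s|w|^2\big[(L'-c)|\zeta|^2-(2-s)c^2(\operatorname{Re}\zeta)^2\big].$$
Since $(\operatorname{Re}\zeta)^2=O(|\zeta|^4)$, the example is expanding for small $\zeta$.

**Example 3.8 (H1).** For $h(x,y)=x(x-y)/2$, the unique solution of (2.5) is $w^k=2v^k$. Hence $d^k=\frac32x^k$, and the example is expanding.

**Example 3.9 (H2).** Take $p=2$, $S_2=0$ and $\eta_{k,2}=0$. Both algorithms give $x^k=1$ for all $k$. The same happens with $p'=2$, $T_2=0$ and $\eta'_{k,2}=0$.

**Example 3.10 (H3).** Take $\mathcal H_1=\mathcal H_2=Q=\mathbb R^2$, $C=\mathbb R\times\{0\}$, $x^0=(1,0)$ and $f(x,y)=x_1(y_1-x_1)$. If $x^k=(b,0)$ with $0<b\le1$, then $y^k=0$ and $z^k=x^k/2$, and we may choose $t^k=(b/2,2^k)$. This gives
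$$d^k=v^k=u^k=(b-\delta_k,0),\qquad0<\delta_k=\frac{b^3}{8\|t^k\|^2}\le\frac{4^{-k}}8 .$$
Algorithm I lowers the first coordinate by $\delta_k$, and Algorithm II lowers it by $\delta_k/2$. In both cases it stays at least $5/6$.

**Example 3.11 ($L<\frac12$ in Theorem 3.3).** The rule for $\beta_k$ already forces $L\le\frac12$. Take $S_1=-3I$, $L=\frac12$ and $\beta_k=\frac12+2^{-k-3}$. Algorithm I gives $x^{k+1}=-(1-2^{-k-1})x^k$. The signs alternate and $|x^k|$ has a positive limit, so $\{x^k\}$ diverges.

## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[2] A. Moudafi, Split monotone variational inclusions, J. Optim. Theory Appl. 150 (2011) 275–283.

[3] K.R. Kazmi, S.H. Rizvi, Iterative approximation of a common solution of a split generalized equilibrium problem and a fixed point problem for nonexpansive semigroup, Math. Sci. 7 (2013), Article 1.

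[4] D.Q. Tran, M.L. Dung, V.H. Nguyen, Extragradient algorithms extended to equilibrium problems, Optimization 57 (2008) 749–776.

[5] P.T. Vuong, J.J. Strodiot, V.H. Nguyen, Extragradient methods and linesearch algorithms for solving Ky Fan inequalities and fixed point problems, J. Optim. Theory Appl. 155 (2012) 605–627.

[6] P.N. Anh, N.D. Hien, The extragradient-Armijo method for pseudomonotone equilibrium problems and strict pseudocontractions, Fixed Point Theory Appl. 2012:82.

[7] B.V. Dinh, D.X. Son, L. Jiao, D.S. Kim, Linesearch algorithms for split equilibrium problems and nonexpansive mappings, Fixed Point Theory Appl. 2016:27.

[8] K. Rattanaseeha, R. Wangkeeree, R. Wangkeeree, Linesearch algorithms for split generalized equilibrium problems and two families of strict pseudo-contraction mappings, Thai J. Math. 15 (2017) 581–606.

[9] B.V. Dinh, D.S. Kim, Extragradient algorithms for equilibrium problems and symmetric generalized hybrid mappings, arXiv:1508.03907.

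[10] L. Deng, R. Hu, Y. Fang, A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022.

[11] S. Bartz, M.N. Dao, H.M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, J. Global Optim. 82 (2022) 351–373.

[12] A. Cegielski, Strict pseudocontractions and demicontractions, their properties and applications, arXiv:2307.07337.

[13] G.L. Acedo, H.K. Xu, Iterative methods for strict pseudo-contractions in Hilbert spaces, Nonlinear Anal. 67 (2007) 2258–2271.

[14] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123–145.

[15] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967) 591–597.

[16] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008) 276–286.

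[17] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001) 248–264.

[18] P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6 (2005) 117–136.
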